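# COSEM Without a Voxel Grid: Convergence Theorems for a Fixed Subset Order and a Counterexample for a Changing Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the global convergence theorems for the incremental EM algorithms COSEM-ML and COSEM-MAP from finite grids to objects and data on general measure spaces. Suppose the $L$ subsets are visited in a fixed cyclic order. Then the likelihood of COSEM-ML tends to its supremum, assumed finite. If some maximum likelihood (ML) solution has finite relative entropy with respect to the initial image, the gap after $k$ iterations is $O(1/k)$, with an explicit constant that depends only on this entropy, the initial gap and $L$. The images then converge in $L^1$, provided the forward projections stay above a fixed fraction of the optimal one. With finitely many detector bins, the images converge in $L^1$ if and only if an integrable ML solution exists. COSEM-MAP converges in $L^2$ for quadratic priors satisfying degree bounds and a Poincaré inequality. The fixed order cannot be dropped from the ML results. For any $\alpha>0$, we give a problem with a unique, finite-entropy solution and a schedule using each of two subsets once per iteration, for which the images diverge and the gap is at least a multiple of $k^{-\alpha}$.

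**Index Terms**

Emission tomography, incremental EM, ordered subsets, strong convergence, convergence rate.

## I. INTRODUCTION

The activity distribution in emission tomography is a function of a continuous variable, and the voxel grid is a choice made by the user. A convergence theorem for each fixed grid leaves open whether an algorithm deteriorates as the grid is refined. It is therefore useful to have guarantees that do not involve the grid.

The OSEM algorithm [1] is fast but need not converge, and relaxed versions such as RAMLA [2] need a step size schedule. COSEM, a form of incremental EM [3], needs none. It is due to Hsiao, Rangarajan, Khurd and Gindi [4] and, in the ML case, independently to Gunawardana [5]. The convergence theorems of [4] concern finitely many voxels and bins, and give no rate. Later analyses of limit points [6], [7] are also finite dimensional, and the rates in [8], [9] rest on smoothness or growth assumptions.

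More is known for ordinary EM, the case of one subset. Csiszár and Tusnády [10] proved convergence of the likelihood on general spaces. See [11], [12] for $O(1/k)$ bounds. For continuous objects, the results on iterates in [13], [14], [15] concern weak limits. For continuous OSEM, [16] obtains a weakly convergent subsequence, assuming consistent data, a kernel bounded above and below, and iterates bounded in some $L^p$ with $p>1$. We know of no published convergence theorem for COSEM with a continuous object.

The difficulty with several subsets is that the stored complete data are out of date, and the effect of this delay varies across the object. We handle it by weighting the stored data differently at each point. The weights telescope when the order is fixed. The underlying entropy comparison comes from [10]. Our proof of norm convergence tests all earlier steps against one late iterate, an idea of Jones [17] for projection pursuit.

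Section II states the problem, and Sections III and IV describe the complete data objective and the algorithms. Section V derives the weighted comparison inequality. Convergence proofs for COSEM-MAP and COSEM-ML follow in Sections VI and VII. Section VIII gives the counterexample, and Section IX a discussion.

## II. STATEMENT OF THE PROBLEM

The object is a function $f\in L^1_+$ on a $\sigma$-finite measure space $(X,dx)$, where the sensitivity is absorbed into $dx$. The data form a finite measure $g$ on a space $Y$, with total count $G>0$. Projection $H$ and backprojection $H^*$ are integration against nonnegative kernels $H(y,dx)$ and $H^*(x,dy)$ satisfying

$$\int \lambda\,Hf\,dg=\int f\,H^*\lambda\,dx\qquad(f,\lambda\ge0).\tag{1}$$

Given a known background $r\ge 0$, put $p_f=Hf+r$. The ML problem is to minimize

$$E(f)=\int f\,dx-\int\log p_f\,dg .\tag{2}$$

The model of [4] is obtained by giving voxel $j$ the mass $\sum_iH_{ij}$ and bin $i$ the mass $g_i$. List-mode data, integral equations and the attenuated Radon transform are also covered.

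We assume throughout that the problem is well posed: $\log_+p_f$ is $g$-integrable for all $f\in L^1_+$, and $E_*=\inf E>-\infty$. The initial image $f^0\in L^1$ is positive, with $E(f^0)<\infty$. An *ML solution* is a minimizer in $L^1_+$.

The MAP problem is to minimize $E_{\rm MAP}=E+R$ over $L^2_+$, where

$$R(f)=\tfrac14\iint\big(f(x)-f(x')\big)^2\omega(x,dx')\,dx=\tfrac12\langle f,Pf\rangle .\tag{3}$$

Here $\omega(x,dx')\,dx$ is a symmetric nonnegative measure, $d(x)=\omega(x,X)$ is the degree, and $Pf=d\cdot f-\omega f$. For the MAP problem only, we assume:

**(P)** The measure $dx$ is finite, $f^0\in L^2$, $H1$ is not $g$-null, and $0<d_0\le d\le d_1<\infty$. Also $\|f-\bar f\|_2^2\le C_PR(f)$ for all $f\in L^2$, where $\bar f$ is the mean of $f$.

The conditions on the prior hold for every finite connected neighborhood graph with at least two voxels.

We write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$ and $\mathrm{KL}(u\|f)=\int \mathrm{kl}(u,f)\,dx$. We use the log-sum inequality and the bound $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ freely. Unmarked integrals are over $X$, and pointwise statements hold almost everywhere.

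## III. COMPLETE DATA OBJECTIVE FOR THE ML PROBLEM

An optimal forward projection exists even when an ML solution does not. The following lemma is a form of the reverse information projection [18]. It is proved in the Appendix.

**Lemma 1.** *There is $p_*$ with $\log p_*\in L^1(g)$ such that $\varphi=H^*(1/p_*)\le1$ and, with $z_f=p_f/p_*$,*

$$E(f)-E_*=\int \mathrm{kl}(1,z_f)\,dg+\int(1-\varphi)f .\tag{4}$$

Since $\int|z_f-z_{f'}|\,dg\le\|f-f'\|_1$, Fatou's lemma shows that $E$ is lower semicontinuous in $L^1$.

Partition $Y$ into subsets $S_1,\dots,S_L$. For $E(f)<\infty$, define

$$q_l(f)=H^*(1_{S_l}/p_f),\qquad q_l^*=H^*(1_{S_l}/p_*),\qquad w_l=q_l^*/\varphi .$$

Outside $X_+=\{\varphi>0\}$ we set $w_l=1/L$. Thus $\sum_lw_l=1$ and $w_l\ge q_l^*$. The functions $q_l(f)$ and $q_l^*$ vanish on the same set.

We split the gap (4) into the nonnegative *subset gaps*

$$\Gamma_l(f)=\int_{S_l}\mathrm{kl}(1,z_f)\,dg+\int(w_l-q_l^*)f=\int w_lf-\int_{S_l}\log p_f\,dg-c_l ,\tag{5}$$

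where the constants $c_l$ sum to $E_*$.

By the log-sum inequality, $\mathrm{kl}(q_l(f),q_l^*)\le H^*(1_{S_l}\mathrm{kl}(1,z_f)/p_f)$. Also $\mathrm{kl}(q,w_l)\le \mathrm{kl}(q,q_l^*)+w_l-q_l^*$. Multiplying by $f$ and using (1) gives

$$\int f\,\mathrm{kl}(q_l(f),w_l)\le\Gamma_l(f).\tag{6}$$

Complete data for subset $l$, computed from an image $f'$ with $E(f')<\infty$, contribute the term

$$M_l(f;f')=-\int_{S_l}\log p_{f'}\,dg+\int f'q_l(f')\log\frac{f'}{f}\ \ge\ -\int_{S_l}\log p_f\,dg .\tag{7}$$

This is Jensen's inequality, with equality at $f=f'$. The integral over $X$ is well defined: the negative part of its integrand is at most $f+f'q_l(f')\log_+q_l(f')$, which is integrable by (6).

## IV. COSEM-ML AND COSEM-MAP ALGORITHMS

Subiteration $t$ uses subset $l(t)=1+(t\bmod L)$, so $f^{kL}$ is the image after $k$ iterations. A time subscript on a subset quantity, as in $S_t$ or $w_t$, stands for $l(t)$. Put $f^s=f^0$ for $s<0$, and

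$$p^t=p_{f^t},\quad q^t=q_t(f^t),\quad b^t=f^tq^t,\quad I_t=\{t-L,\dots,t-1\},\quad B^t=\sum_{s\in I_t}b^s .$$

By (1), $\int B^t\le G$. For $t\ge1$ the updates are:

- **COSEM-ML:** $f^t=B^t$.
- **COSEM-MAP:** at each point, $f^t$ minimizes $(1+Pf^{t-1})f+d\cdot(f-f^{t-1})^2-B^t\log f$ over $f\ge0$.

The second update uses De Pierro's separable surrogate [19]. On a grid, these are the updates and initialization of [4]. Both satisfy

$$\xi^tf^t=B^t,\qquad \xi^t\ge0,\tag{8}$$

with $\xi^t=1$ for ML and $\xi^t=1+Pf^{t-1}+2d\cdot(f^t-f^{t-1})$ for MAP.

Up to a constant, the complete data objective at time $t\ge 0$ is

$$J_t=\int f^t+\sum_{s\in I_t}M_s(f^t;f^s)+R(f^t),\tag{9}$$

with $R=0$ for ML. By (7), $J_t\ge E(f^t)+R(f^t)$, with equality at $t=0$. The Appendix shows that the iterates are well defined and positive on $X_+$, and that

$$J_t-J_{t+1}\ge\begin{cases}\mathrm{KL}(f^{t+1}\|f^t)&\text{for ML},\\ d_0\|f^{t+1}-f^t\|_2^2&\text{for MAP}.\end{cases}\tag{10}$$

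## V. A COMPARISON INEQUALITY FOR THE FIXED ORDER

Let $v_1,\dots,v_L\ge0$ be functions on $X$ with sum 1. For a sequence of functions $h^s$, define

$$[h]^v_t=\sum_{s\in I_t}(v_t+\dots+v_{s+L})\,h^s .$$

The coefficient of $h^s$ is the total weight of the steps that remain until $h^s$ is overwritten. It lies in $[v_s,1]$ and equals 1 for $s=t-1$, because the order is cyclic. Hence

$$[h]^v_{t+1}-[h]^v_t=h^t-v_t\sum_{s\in I_t}h^s .\tag{11}$$

Let $u$ be a comparison image with $E(u)<\infty$, taken in $L^2$ in the MAP case. Put

$$a_l=uq_l(u),\qquad u^+=\sum_la_l,\qquad D(u)=\sum_l\mathrm{KL}\big(a_l\,\|\,f^0q_l(f^0)\big).$$

**Lemma 2.** *Choose the weights so that $a_l=v_lu^+$. For both algorithms and all $T\ge1$,*

$$\sum_{t=1}^T\Big\{\int v_t\,\xi^t(f^t-u)-\int_{S_t}\log\frac{p^t}{p_u}\,dg\Big\}\le D(u).\tag{12}$$

*If $u^+\log_+(u/f^0)$ is integrable, then*

$$D(u)\le\int u^+\log\frac u{f^0}+\int\log\frac{p^0}{p_u}\,dg .\tag{13}$$

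*Proof.* Let $f$ be any iterate. The log-sum inequality and (1) give

$$\int a_l\log\frac{q_l(u)}{q_l(f)}\le\int_{S_l}\Big(1-\frac r{p_u}\Big)\log\frac{p_f}{p_u}\,dg\le\int_{S_l}\Big(\log\frac{p_f}{p_u}+\frac r{p_f}-\frac r{p_u}\Big)dg .$$

Since $\int fq_l(f)=\int_{S_l}(1-r/p_f)\,dg$, and likewise for $u$, this says that

$$\int\Big(a_l\log\frac{q_l(u)}{q_l(f)}-a_l+fq_l(f)\Big)\le\int_{S_l}\log\frac{p_f}{p_u}\,dg .\tag{14}$$

Taking $f=f^0$ and summing over $l$ proves (13).

For (12), assume $D(u)<\infty$ and set $\Phi_t=[\mathrm{kl}(a,b)]_t^v\ge0$. Then $\int\Phi_1\le D(u)$. By (11), the log-sum inequality and (8),

$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le \mathrm{kl}(a_t,b^t)-v_t\,\mathrm{kl}(u^+,B^t)\\&=a_t\log\frac{v_t\xi^t}{q^t}+b^t-v_t\xi^tf^t\\&\le a_t\log\frac{q_t(u)}{q^t}-a_t+b^t-v_t\xi^t(f^t-u).\end{aligned}$$

The last step uses $a_t\log(v_t\xi^tu/a_t)\le v_t\xi^tu-a_t$, which also holds where $a_t=0$. Now integrate, apply (14), and sum over $t$. ∎

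Call $u$ *dominated* if $u/f^0$ is bounded and $E(u)<\infty$. For such $u$, (13) gives $D(u)<\infty$.

The infima of $E$ and $E_{\rm MAP}$ are unchanged when restricted to dominated images. To see this, replace $u$ by $\min(u,nf^0)+\varepsilon f^0$. Let $n\to\infty$, using monotone convergence and the $L^2$ continuity of $R$, and then let $\varepsilon\to0$.

## VI. CONVERGENCE PROOF FOR COSEM-MAP

**Theorem 1.** *Under (P), $E_{\rm MAP}$ has a unique minimizer $\hat f$, and the COSEM-MAP iterates in the fixed cyclic order converge to $\hat f$ in $L^2$. If $\hat f/f^0$ is bounded, then*

$$E_{\rm MAP}(f^{kL})-E_{\rm MAP}(\hat f)=O(k^{-1}\log k).$$

In this section, $C$ denotes constants independent of time.

### A. Minimizing sequences

Since $p_{f/2}\ge p_f/2$, the inequality $E(f/2)\ge E_*$ gives

$$E(f)\ge E_*+\tfrac12\int f-G\log2 .\tag{15}$$

Together with (P), this makes the sublevel sets of $E_{\rm MAP}$ bounded in $L^2$. In particular, $f^t$ and $\xi^t$ are bounded in $L^2$. Moreover,

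$$\frac{E_{\rm MAP}(f)+E_{\rm MAP}(f')}2-E_{\rm MAP}\Big(\frac{f+f'}2\Big)=\frac{R(f-f')}4+\int\log\cosh\Big(\frac12\log\frac{p_f}{p_{f'}}\Big)dg .\tag{16}$$

A minimizing sequence is therefore Cauchy in $L^2$ modulo constants, and its means are bounded. So it has a convergent subsequence, whose limit is a minimizer by lower semicontinuity.

By (16), two minimizers differ by a constant and have the same projection. They coincide because $H1$ is not null. Thus every minimizing sequence converges in $L^2$ to the unique minimizer $\hat f$.

### B. One cycle of the comparison inequality

Fix a dominated $u$ and $j\ge1$. Put $n=jL+1$ and

$$\varepsilon_j=\sum_{t=(j-1)L}^{jL}\|f^{t+1}-f^t\|_2 .$$

For $s\in I_n$, we have $\|f^s-f^n\|_2\le\varepsilon_j$ and $\|\xi^s-1-Pf^n\|_2\le C\varepsilon_j$. Since the weights sum to 1 and $R$ is convex,

$$\sum_{s\in I_n}\int v_s\xi^s(f^s-u)\ge\int(f^n-u)+R(f^n)-R(u)-C\varepsilon_j .$$

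By (8), $b^s\le\xi^nf^n$, so $b^s\log(f^s/f^n)\le\xi^n|f^s-f^n|$. Comparing with (9), the terms of (12) with $t\in I_n$ sum to at least $J_n-E_{\rm MAP}(u)-C\varepsilon_j$. Therefore

$$\sum_{j=1}^k\big(J_{jL+1}-E_{\rm MAP}(u)\big)\le D(u)+C\sum_{j=1}^k\varepsilon_j .\tag{17}$$

### C. Convergence to the MAP solution

By (10), $J_t$ is nonincreasing and $\varepsilon_j\to0$. Dividing (17) by $k$ gives $\lim J_t\le E_{\rm MAP}(u)$ for every dominated $u$. Hence $(f^t)$ is a minimizing sequence, and it converges to $\hat f$.

For the rate, take $u=\hat f$. Put $\Delta_t=J_t-E_{\rm MAP}(\hat f)$, $T=kL$ and $Z=\sum_{t=0}^T\Delta_t$. Summation by parts gives $\sum_{t=0}^T(t+1)(\Delta_t-\Delta_{t+1})\le Z$. By (17), (10) and the Cauchy–Schwarz inequality,

$$Z\le C+C\sum_{t=0}^T\sqrt{\Delta_t-\Delta_{t+1}}\le C+C\sqrt{Z\log(T+2)} .$$

Thus $Z=O(\log T)$. Since $\Delta_T\le Z/(T+1)$, the theorem follows. ∎

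## VII. CONVERGENCE PROOF FOR COSEM-ML

Without a prior, solutions need not exist or be unique, and minimizing sequences need not have convergent subsequences. Write $e_t=E(f^t)-E_*$ and $\gamma_t=\Gamma_t(f^t)\le e_t$.

**Theorem 2.** *For COSEM-ML in the fixed cyclic order, the following hold.*

*(i) $e_t\to0$.*

*(ii) If $u$ is an ML solution with $\mathrm{KL}(u\|f^0)<\infty$, then $te_t\to0$ and, for all $k\ge1$,*

$$e_{kL}\le\frac{2\,\mathrm{KL}(u\|f^0)+8Le_0}{k}.\tag{18}$$

*(iii) Suppose such a solution exists and, for some $K\ge1$,*

$$p^t\ge p_*/K\quad\text{for all }t.\tag{19}$$

*Then $f^t$ converges in $L^1$ to an ML solution.*

*(iv) If $Y$ is finite, then $f^t$ converges in $L^1$ if and only if an ML solution exists. The limit is then an ML solution.*

Condition (19) can often be checked in advance. It holds for any $H$, including the Radon transform, when $r\ge p_*/K$. It also holds when $r=0$ and $H$ has a density between two positive constants, because then $\int f^t=G$ for $t\ge1$.

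### A. The subset gaps control the complete data objective

Let $t\ge L$, and let sums run over $s\in I_t$. By (5) and (9),

$$J_t-E_*=\sum_s\gamma_s+\int\Big(f^t-\sum_sw_sf^s+\sum_sb^s\log\frac{f^s}{f^t}\Big).$$

The integrand is nonpositive outside $X_+$. On $X_+$, put $\beta_s=b^s/f^t$, so that $\sum_s\beta_s=1$. Since $\log y\le y-1$, the integrand is at most $\sum_s(\beta_s-w_s)(f^s-f^t)$.

Write $\sigma_s=\sqrt{\beta_s}+\sqrt{w_s}$ and $\delta_s=\sqrt{f^s}-\sqrt{f^t}$. Using $\beta_sf^t=q^sf^s$, we obtain

$$\begin{aligned}(\beta_s-w_s)(f^s-f^t)&=2\sigma_s\delta_s\sqrt{f^s}\,\big(\sqrt{q^s}-\sqrt{w_s}\big)+\sigma_s^2\delta_s^2\\&\le f^s\big(\sqrt{q^s}-\sqrt{w_s}\big)^2+2\sigma_s^2\delta_s^2 .\end{aligned}$$

By (6), the first term has integral at most $\gamma_s$. Also $\sum_s\sigma_s^2\le4$ and

$$\max_s\delta_s^2\le L\sum_s\big(\sqrt{f^{s+1}}-\sqrt{f^s}\big)^2 .$$

Thus (10) gives $J_t-E_*\le2\sum_s\gamma_s+8L(J_{t-L}-J_t)$. Summing over $t=L,2L,\dots,kL$,

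$$k(J_{kL}-E_*)\le\sum_{j=1}^k(J_{jL}-E_*)\le2\sum_{t=0}^{kL-1}\gamma_t+8Le_0 .\tag{20}$$

### B. Convergence of the likelihood

By (5), the summand in (12) equals

$$\gamma_t-\Gamma_t(u)+\int(v_t-w_t)(f^t-u).$$

Over a full cycle, $(v_t-w_t)u$ sums to zero. By (11), $(v_t-w_t)f^t$ is the increment of $[b]^w_t-[b]^v_t$, and both brackets have integrals in $[0,G]$. For dominated $u$, it follows that

$$\sum_{t=1}^{kL}\gamma_t\le k\,(E(u)-E_*)+D(u)+2G .$$

With (20), this gives $\lim J_t-E_*\le2(E(u)-E_*)$. Taking the infimum over $u$ proves (i).

Now let $u$ be as in (ii). By (4), $p_u=p_*$, and $\varphi=1$ wherever $u>0$. Hence $u^+=u$, and we may take $v=w$. The summand in (12) is then $\gamma_t$, and the right side of (13) is $\mathrm{KL}(u\|f^0)-e_0$. Since $\gamma_0\le e_0$,

$$\sum_{t\ge0}\gamma_t\le \mathrm{KL}(u\|f^0).\tag{21}$$

Substitution in (20) proves (18). It also shows that the nonincreasing sequence $J_{kL}-E_*$ is summable, so $te_t\to0$.

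### C. A pointwise bound on growth

Assume the hypotheses of (iii). Put $z^t=p^t/p_*$ and $\eta^t=1/z^t-1$. Put $\theta^t=q^t/q_t^*-1$, with $\theta^t=0$ where $q_t^*=0$. Then $-1\le\theta^t\le K-1$, and

$$q_t^*\theta^t=H^*(1_{S_t}\eta^t/p_*),\qquad q_t^*(\theta^t)^2\le H^*\big(1_{S_t}(\eta^t)^2/p_*\big).\tag{22}$$

Let $h^t=\varphi(1+\theta^t)f^t$, so that $b^t=w_th^t$. The coefficients in $[\,\cdot\,]^w_t$ are the partial sums $W_s=w_{t-L}+\dots+w_s$. Consequently

$$\kappa=\sum_{s\in I_t}W_sw_s=\tfrac12\Big(1+\sum_lw_l^2\Big)\in[\tfrac12,1]$$

does not depend on $t$. Define

$$Q_t=[b]^w_t,\qquad N_t=[wh^2]^w_t,\qquad F_t=\sqrt{N_t/\kappa}.$$

We claim that for $t\ge1$, with $C_1=10^4K^4$,

$$F_{t+1}\le F_t\,e^{\rho_t},\qquad \rho_t=w_t\big(\theta^t/\kappa+C_1(\theta^t)^2\big).\tag{23}$$

Put $\Sigma=\sum_{s\in I_t}w_s(h^s)^2$. For $\mu>-1$, the Cauchy–Schwarz inequality gives

$$(f^t)^2\le A(\mu)(\Sigma+\mu N_t),\qquad A(\mu)=\sum_{s\in I_t}\frac{w_s}{1+\mu W_s}.$$

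Write $\theta=\theta^t$ and take $\mu=2\theta/\kappa+2C_1\theta^2$. We check that $(1+\theta)^2A(\mu)\le1$.

- If $|\theta|\le1/100$, let $\mu_0=2\theta/\kappa+100\theta^2$. Then $\mu_0\le\mu$ and $|\mu_0|\le5|\theta|$, so $A(\mu)\le A(\mu_0)\le1-\kappa\mu_0+2\mu_0^2\le1-2\theta\le(1+\theta)^{-2}$.
- If $|\theta|>1/100$, then $\mu\ge K^4$. Since $A(\mu)$ is a lower Riemann sum, $A(\mu)\le\int_0^1(1+\mu W)^{-1}dW\le\mu^{-1/2}\le K^{-2}$.

Thus $(h^t)^2\le\Sigma+\mu N_t$. By (11), $N_{t+1}-N_t=w_t((h^t)^2-\Sigma)\le w_t\mu N_t$, which proves (23).

### D. Convergence of the images

The functions $Q_t/\kappa$ and $F_t$ are the arithmetic and quadratic means of the $h^s$, $s\in I_t$, with weights $W_sw_s/\kappa\le2w_s$. Each therefore differs from $f^t$ by at most $\sqrt2\sum_s\sqrt{w_s}\,|h^s-f^t|$.

Since $q^s\le Kw_s$, (6) gives, for $s\ge1$,

$$\int\sqrt{w_s}\,|h^s-f^s|\le(1+\sqrt K)\int f^s\big|\sqrt{q^s}-\sqrt{w_s}\big|\le(1+\sqrt K)\sqrt{G\gamma_s}\to0 .$$

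Also $\|f^{t+1}-f^t\|_1\to0$ by (10). Together with (4), these facts give

$$\|F_t-f^t\|_1+\|Q_t-\kappa f^t\|_1+\|(1-\varphi)f^t\|_1\to0 .\tag{24}$$

Fix $m\ge1$ and $n\ge m+L$. On $X_+$, put $U=F_m\exp\sum_{t=m}^{n-1}\rho_t>0$. By (23), $F_n\le U$. Since $\rho_t\ge-w_t$, we also have $F_{s+1}\le3U$ for $s\in I_n$. Hence

$$(f^n)^2\le\sum_{s\in I_n}w_s(h^s)^2\le\sum_{s\in I_n}N_{s+1}\le9LU^2 .$$

It follows that $f^n\log_+(f^n/U)\le3\sqrt L\,|f^n-F_n|$. Using $\varphi w_t=q_t^*$, we obtain

$$\int\kappa\varphi f^n\log\frac{f^n}{F_m}\le3\sqrt L\,\|f^n-F_n\|_1+\sum_{t=m}^{n-1}\int f^nq_t^*\big(\theta^t+C_1(\theta^t)^2\big).\tag{25}$$

By (11), $Q_{t+1}-Q_t=f^t(q^t-w_t)$. Thus $\int f^tq_t^*\theta^t\le\int(Q_{t+1}-Q_t)+\gamma_t$. By (22) and (1), the $t$-th term of the sum in (25) is at most

$$\int(Q_{t+1}-Q_t)+\gamma_t+\int_{S_t}\big((z^n-z^t)\eta^t+C_1z^n(\eta^t)^2\big)\,dg .\tag{26}$$

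Condition (19) gives $|\eta^t|\le K$ and $|\eta^t|\le2K|\sqrt{z^t}-1|$. For every $z\ge0$,

$$|z-1||\eta^t|\le(K+1)(\sqrt z-1)^2+(\eta^t)^2,\qquad z(\eta^t)^2\le(\eta^t)^2+K|z-1||\eta^t| .$$

Apply these with $z=z^n$ and $z=z^t$. The last integral in (26) is then at most $C_2(\gamma_t+e_n)$, where $C_2$ depends only on $K$. The $Q$ terms telescope, and (25) yields

$$\begin{aligned}\int\kappa\varphi\,\mathrm{kl}(f^n,F_m)\le{}&3\sqrt L\,\|f^n-F_n\|_1+\int(Q_n-\kappa\varphi f^n)-\int(Q_m-\kappa\varphi F_m)\\&+(C_2+1)\sum_{t\ge m}\gamma_t+C_2\,ne_n .\end{aligned}$$

By (21), (24) and (ii), the right side tends to zero as $m\to\infty$, uniformly in $n\ge m+L$. Since $\kappa\ge\frac12$ and the masses are bounded, $\int\varphi|f^n-F_m|\to0$. Then (24) shows that $(f^t)$ is Cauchy in $L^1$. Its limit is an ML solution by (i) and lower semicontinuity. This proves (iii).

### E. Finitely many bins

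Let $Y$ be finite, and discard the bins with no counts. Any $L^1$ limit of $(f^t)$ is an ML solution, as above. Conversely, let $u$ be an ML solution. In each bin, $z^t$ is positive and tends to 1 by (i), so (19) holds. It remains to find a solution of finite entropy, which we do by a standard moment correction.

Let $V$ be the space of functions bounded in absolute value by a multiple of $\min(u,f^0)$, and let $\mathcal Av=(\int v,Hv)$. The functions $u_n=\min(u,nf^0)$ lie in $V$, and $\mathcal Au_n\to\mathcal Au$. The space $\mathcal AV$ is finite dimensional, so it contains $\mathcal Au$.

Choose $\psi_j\in V$ whose images form a basis of $\mathcal AV$. Then $\mathcal Au-\mathcal Au_n=\sum_jc_{nj}\mathcal A\psi_j$ with $c_{nj}\to0$. For large $n$, the function $u_n+\sum_jc_{nj}\psi_j$ is nonnegative, and it has the same mass and projection as $u$. It is therefore a dominated ML solution, and (iii) applies. ∎

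## VIII. A COUNTEREXAMPLE WITH A CHANGING ORDER

We now take $L=2$ and let each iteration use either the order 12 or the order 21. The algorithm is otherwise unchanged. It stores $b_1$ and $b_2$, and a visit to subset $l$ replaces $b_l$ by $fq_l(f)$ and then sets $f=b_1+b_2$.

**Theorem 3.** *For every $\alpha>0$, there are a problem with countably many voxels and three nonempty bins, a positive $f^0$, and a choice of orders with the following properties. The ML solution is unique and has finite entropy relative to $f^0$. No subsequence of the COSEM-ML iterates converges in $L^1$, and $e_{2k}\ge ck^{-\alpha}$ for some $c>0$ and all large $k$.*

For the same problem and initial image in the fixed order, Theorem 2 gives $L^1$ convergence and a gap of $o(1/k)$.

The idea is to let two voxels of the solution grow and decay in turn. The order is chosen to slow one of them only while it grows, and as a result both die out.

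### A. Construction

We may assume $\alpha\le\frac12$. For $n\ge n_0$, with $n_0$ large, put

$$T_n=2\lfloor1.01^n\rfloor,\qquad \varepsilon_n=T_n^{-\alpha},\qquad(\mu_n,\nu_n)=\begin{cases}(-97,\ 99)&n\text{ even},\\(103,\ -101)&n\text{ odd}.\end{cases}$$

Let $X=\{x_1,x_2,x_3\}\cup\{n:n\ge n_0\}$, with counting measure. Take $r=0$, $g=(\frac12,\frac12,1)$, $S_1=\{1,2\}$ and $S_2=\{3\}$. The system matrix is:

| | $x_1$ | $x_2$ | $x_3$ | $n$ |
|---|---|---|---|---|
| bin 1 | $1/2$ | $0$ | $0$ | $(1-\mu_n\varepsilon_n)/2$ |
| bin 2 | $0$ | $1$ | $0$ | $(1-\nu_n\varepsilon_n)/2$ |
| bin 3 | $1/2$ | $0$ | $1$ | $0$ |

Column $n$ sums to $1-\varepsilon_n$. The remaining sensitivity belongs to a bin with no counts. Thus

$$E(f)=\sum_{i=1}^3\big(p_f(i)-g_i\log p_f(i)\big)+\sum_n\varepsilon_nf(n).\tag{27}$$

The unique ML solution equals $(1,\frac12,\frac12)$ on $(x_1,x_2,x_3)$ and vanishes elsewhere.

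Set $f^0(x_1)=f^0(x_2)=\delta$ and $f^0(x_3)=1$. Define the remaining values by $\sum_nf^0(n)=1$ and

$$\log\frac{f^0(n-1)}{f^0(n)}=T_n(\varepsilon_{n-1}-\varepsilon_n).$$

*Phase $n$* consists of the iterations $T_n\le k<T_{n+1}$. Use the order 12 before $T_{n_0}$ and in even phases. In odd phases, alternate 12 and 21.

We show by induction over subiterations that

$$f(x_1),\ f(x_2)\le\varepsilon_n^2\quad\text{in phase }n,\tag{28}$$

with the bound $\varepsilon_{n_0}^2$ before $T_{n_0}$. Each estimate below uses (28) only at the subiterations already performed. Implied constants depend only on $\alpha$, and $o(1)$ terms tend to zero as $n_0\to\infty$, uniformly in $n$ and $\delta$.

### B. The voxels $n\ge n_0$

Write $\lambda_i=g_i/p_f(i)$ and $\varepsilon=\varepsilon_{n_0}$. Each $b_l$ has mass 1. By (28), the quantities $\sum_mf(m)$, $f(x_3)$ and $\lambda_3$ are all $1+O(\varepsilon_n^2)$, and $\lambda_1,\lambda_2=1+O(\varepsilon)$.

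Since $\mu_m+\nu_m=2$, each iteration multiplies $f(m)$ by

$$\tfrac12(\lambda_1+\lambda_2)\exp\big(-\varepsilon_m(1+O(\varepsilon))\big).$$

As $\varepsilon_{m-1}-\varepsilon_m\asymp\varepsilon_m$, after $k$ iterations we have

$$\log\frac{f(m-1)}{f(m)}=(\varepsilon_{m-1}-\varepsilon_m)\big(T_m-k+O(\varepsilon k)\big).$$

In phase $n$, the masses therefore decrease by a factor of at least $\exp(cT_n^{1-\alpha})$ with each step away from $\{n-1,n,n+1\}$. Hence

$$\sum_m\varepsilon_mf(m)\asymp\varepsilon_n,\qquad \log\lambda_1,\ \log\lambda_2=O(\varepsilon_n).\tag{29}$$

If $k$ is at least $\sqrt\varepsilon\,T_n$ from both ends of the phase, the decrease starts at $n$ itself. The factor is then at least $\exp(c\sqrt\varepsilon\,T_n^{1-\alpha})\ge\exp(cT_{n_0}^{1/4})$. So on all but an $o(1)$ fraction of the phase,

$$\log\lambda_1=(\mu_n+o(1))\varepsilon_n,\qquad\log\lambda_2=(\nu_n+o(1))\varepsilon_n .\tag{30}$$

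### C. The voxels $x_1$ and $x_2$

Each iteration multiplies $f(x_2)$ by $\lambda_2$, in either order.

For $x_1$, put $y_l=\log(2b_l(x_1))$. The first subiteration leaves these values unchanged. After it, a visit to $S_1$ replaces $y_1$ by

$$\log\tfrac12(e^{y_1}+e^{y_2})+\log\lambda_1 ,$$

and a visit to $S_2$ does the same to $y_2$ with $\lambda_3$.

Every visit halves $y_1-y_2$, up to $O((y_1-y_2)^2+\varepsilon_n)$. Since this difference is initially $O(\varepsilon)$, it is $O(\varepsilon_n)$ in phase $n$. We may therefore replace $\log\frac12(e^{y_1}+e^{y_2})$ by $\frac12(y_1+y_2)$, with error $O(\varepsilon_n^2)$. Up to this error, direct substitution gives:

- The sequence 12 increases $\frac13(y_1+2y_2)$ by $\frac23\log\lambda_1$.
- The sequence 1221 increases $\frac15(2y_1+3y_2)$ by $\frac45\log\lambda_1+\frac25\log\lambda_1'$, where $\lambda_1$ and $\lambda_1'$ belong to the first and second visits to $S_1$.

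Both averages equal $\log f(x_1)+O(\varepsilon_n)$. The coefficient of $\log\lambda_1$ per iteration is thus $\frac23$ in even phases and $\frac35$ in odd phases.

Put $A_n=\varepsilon_n(T_{n+1}-T_n)\asymp T_n^{1-\alpha}$. By (29) and (30), the pair $(\log f(x_1),\log f(x_2))$ moves linearly during phase $n$, up to $o(A_n)$. Its total increment, with the same error, is

$$\big(-\tfrac{194}3,\ 99\big)A_n\quad(n\text{ even}),\qquad\big(\tfrac{309}5,\ -101\big)A_n\quad(n\text{ odd}).$$

For large $n_0$, we have $1\le A_{n+1}/A_n\le1.01$. Both coordinates then fall by at least $A_n/2$ over phases $n$ and $n+1$ together.

It follows that both are at most $\log\delta+C_0-A_n/4$ throughout phase $n$, and at most $\log\delta+C_0$ before $T_{n_0}$. Here $C_0$ depends on $\alpha$ and $n_0$ but not on $\delta$. Since $A_n$ grows faster than $\log(1/\varepsilon_{n+1})$, a sufficiently small $\delta$ closes the induction (28).

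### D. Conclusion

By (27) and (29), $e_{2k}\ge c\varepsilon_n\ge ck^{-\alpha}$ in phase $n$. Each $f(m)$ tends to 0 while $\sum_mf(m)$ tends to 1, so no subsequence converges in $L^1$. ∎

## IX. DISCUSSION

On a finite grid, ML solutions exist and have finite entropy. Theorems 1 and 2 therefore give the convergence assertions of [4], including boundary and nonunique ML solutions, and add rates. They also cover continuous objects, continuous data and a known background.

Theorem 3 has a consequence for finite grids as well. Deleting all voxels beyond a large index preserves the ML solution, and changes any given number of iterations arbitrarily little. So for changing orders there is no bound $Ck^{-\alpha}$, for any $\alpha>0$, in which $C$ is a locally bounded function of $\mathrm{KL}(u\|f^0)$, $e_0$, $G$ and $L$ alone. For the fixed order, (18) is such a bound with $\alpha=1$.

Several questions are not settled here. The schedule in Theorem 3 is chosen adversarially, and the theorem says nothing about random reshuffling. For continuous data, we prove convergence of the ML images only under finite entropy and (19). We do not know whether the logarithm in Theorem 1 is needed. The constant in (18) is not optimized and does not show a speedup with $L$. Finally, our proofs use monotonicity of $J_t$ only, so they do not answer the question in [4] of whether $E(f^{kL})$ is itself monotone.

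## APPENDIX

### A. Proof of Lemma 1

Let $(f_n)$ be a minimizing sequence for $E$. By (15), we may assume $\int f_n\to m<\infty$. By (16) with $R=0$ and Jensen's inequality, $\log p_{f_n}$ is Cauchy in $L^1(g)$. Neither (15) nor (16) uses the lemma or (P). Call the limit $\log p_*$, and pass to a subsequence that converges almost everywhere. Then $E_*=m-\int\log p_*\,dg$.

For $f\in L^1_+$ and $0<\varepsilon<1$, the inequality $E((1-\varepsilon)f_n+\varepsilon f)\ge E_*$ and Fatou's lemma give

$$\int\log(1-\varepsilon+\varepsilon z_f)\,dg\le\varepsilon\Big(\int f-m\Big).$$

Divide by $\varepsilon$ and apply Fatou's lemma again, to get $\int(z_f-1)\,dg\le\int f-m$. By (1), this reads

$$\int(1-\varphi)f+c\ge0,\qquad c=G-m-\int\frac r{p_*}\,dg .$$

Taking $f=0$ shows that $c$ is finite and nonnegative. Scaling $f$ shows that $\varphi\le1$. Direct substitution gives (4) with $c$ added on the right. Taking $f=f_n$ then forces $c=0$. ∎

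### B. Proof of (10)

Suppose the iterates up to time $t$ have finite $E$ and are positive on $X_+$, and that $J_t<\infty$. Then $B^{t+1}$ is integrable and positive on $X_+$. By (8), $f^{t+1}$ is positive there too. In the MAP case, the quadratic formula gives

$$f^{t+1}\le f^t+\frac{|1+Pf^t|}{2d}+\sqrt{\frac{B^{t+1}}{2d}},$$

so the iterates stay in $L^2$.

By (7), replacing $M_t(f^t;f^{t-L})$ by $M_t(f^t;f^t)$ does not increase (9). With $\Delta=f^{t+1}-f^t$, it follows that

$$J_{t+1}-J_t\le\int\Big(\Delta+B^{t+1}\log\frac{f^t}{f^{t+1}}\Big)+R(f^{t+1})-R(f^t).$$

For ML, the right side is $-\mathrm{KL}(f^{t+1}\|f^t)$.

For MAP, (8) gives $B^{t+1}\log(f^t/f^{t+1})\le-\xi^{t+1}\Delta$. The right side is then at most $R(\Delta)-2\int d\cdot\Delta^2$, and $R(\Delta)\le\int d\cdot\Delta^2$ by (3).

This proves (10). It also gives $E(f^{t+1})\le J_{t+1}<\infty$, which completes the induction. ∎
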